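\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An Elementary Analysis of Spectral co-Clustering\\ in Multi-layer Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a multi-layer directed network can be grouped according to how they send edges and how they receive them. Su, Guo, Chang and Yang estimate both partitions from debiased sums of Gram matrices, and their main theorem bounds the misclassification rate under a sparse, possibly rank-deficient, multi-layer stochastic co-block model. Existing analyses of such matrices rely on decoupling or on matrix concentration inequalities. This paper proves the theorem at full strength without either. The entire random error is bounded by one short count of walks, in which a step is of one of three types. Beyond basic linear algebra, the proof uses only the inequalities of Markov and Weyl. As a by-product, the two conditions on the edge density are removed, so that a single bound covers sparse and dense layers.
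\end{abstract}

\noindent{\it Keywords:} Multi-layer directed networks, Co-clustering, Hollow Gram matrix, Trace method

\section{Introduction}
Many data sets record several directed relations on one set of nodes, such as the exports of different products among the same countries. Each relation forms a layer, and a single layer is often too sparse to reveal any community. The layers must then be pooled. Adding their adjacency matrices may cancel the signal, whereas their Gram matrices are positive semi-definite and cannot cancel. The price is a large diagonal, consisting of node degrees, which has to be deleted.

This idea has been analyzed in several settings. \citet{LeiLin} proved its consistency for undirected layers. \citet{Su} treated directed layers drawn from the stochastic co-block model (ScBM) of \citet{Rohe}, and allowed the population matrix to have smaller rank than the number of clusters. Their algorithm is called \textsf{DSoG}, and their Theorem 1 is the subject of this paper. When the directed layers are placed side by side, the input of \textsf{DSoG} becomes the diagonal-deleted, or \emph{hollow}, Gram matrix of one bipartite graph. \citet{FP} studied this matrix for a two-cluster model, and \citet{NST} sharpened their result by applying a matrix Bernstein inequality column by column. See also \citet{Cai} and \citet{BT}. More recently, \citet{VL} removed the logarithmic factor from the consistency condition for an algorithm with an additional trimming step.

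Two features make the existing arguments long. First, those of \citet{LeiLin}, \citet{Su} and \citet{NST} center the adjacency matrices before multiplying them. This produces linear and quadratic noise terms, which are bounded separately. Second, the quadratic term must be prepared for a matrix Bernstein inequality. The first two papers do so by repeated decoupling and degree estimates, and the third by a combinatorial estimate of matrix moments.

The first contribution of this paper is a proof that has neither feature. We center the hollow Gram matrix itself, which leaves one random term, and we bound a high moment of that term directly. The proof is self-contained, including the eigenvector perturbation and the analysis of $k$-means. The trace method that we use is classical \citep{FK}, and the device of marking each step of a walk as new or old follows \citet{HKM}. The second contribution is that the argument needs no condition on the edge density. It gives Theorems 1 and 2 and Proposition 1 of \citet{Su} together, and with a small change it also covers undirected layers.

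Section \ref{sec:model} sets up the model and its population matrix. Section \ref{sec:main} recalls the algorithm, states the misclassification rates and compares the proof with earlier ones. Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The multi-layer ScBM and its population matrix}\label{sec:model}
This section recalls the model and assumptions of \citet{Su} and records the algebraic facts that we need.

\emph{Notation:} Let $[n]=\{1,\ldots,n\}$. For a matrix $M$, we write $M_{i*}$ for its $i$th row, $\|M\|_2$ and $\|M\|_F$ for its spectral and Frobenius norms, and $\|M\|_0$ for its number of non-zero entries. For symmetric matrices, $\lambda_i(M)$ is the $i$th largest eigenvalue, and $M\succeq M'$ means that $M-M'$ is positive semi-definite.

\subsection{Multi-layer ScBMs}
There are $n\ge2$ nodes and $L\geq1$ layers. Node $i$ has a row label $g_i^y\in[K_y]$ and a column label $g_i^z\in[K_z]$. The labels are encoded by membership matrices $Y\in\{0,1\}^{n\times K_y}$ and $Z\in\{0,1\}^{n\times K_z}$, and the cluster sizes are $n_k^y$ and $n_k^z$. Given $\rho\in(0,1]$ and $B_1,\ldots,B_L\in[0,1]^{K_y\times K_z}$, the adjacency matrices have zero diagonals and mutually independent entries
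\[
A_{l,ij}\sim{\rm Bernoulli}(\rho B_{l,g_i^yg_j^z}),\qquad i\ne j,\quad l\in[L].
\]
Let $K$ and $K'$ be the ranks of $\sum_lB_lB_l^T$ and $\sum_lB_l^TB_l$. They may be smaller than $K_y$ and $K_z$.

\begin{assumption}\label{a1}
$K_y$ and $K_z$ are fixed, and for a constant $c_0\ge1$ all the ratios $K_yn_k^y/n$ and $K_zn_k^z/n$ lie in $[c_0^{-1},c_0]$.
\end{assumption}

\begin{assumption}\label{a2}
For a constant $c_1>0$, $\lambda_K(\sum_lB_lB_l^T)\ge c_1L$ and $\lambda_{K'}(\sum_lB_l^TB_l)\ge c_1L$.
\end{assumption}

\subsection{Algebraic properties of the population matrix}
Put
\[
\mathcal P_l=\rho YB_lZ^T,\qquad M=\sum_{l=1}^L\mathcal P_l\mathcal P_l^T,\qquad d=Ln^2\rho^2 .
\]
Define the diagonal matrices $\Delta_y=(Y^TY)^{1/2}$ and $\Delta_z=(Z^TZ)^{1/2}$. Let $Q^RD^R{Q^R}^T$ be the eigendecomposition of $H=\Delta_y(\sum_lB_l\Delta_z^2B_l^T)\Delta_y$, with the zero eigenvalues omitted. The row clusters are required to be separated, in the sense that
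\begin{equation}\label{sepR}
\min_{k\ne k'}\left\|\frac{Q^R_{k*}}{\sqrt{n_k^y}}-\frac{Q^R_{k'*}}{\sqrt{n_{k'}^y}}\right\|_2\ge\zeta_n>0 .
\end{equation}

\begin{lemma}\label{population}
Under Assumptions \ref{a1} and \ref{a2}, $M$ has rank $K$, and $M=U(\rho^2D^R)U^T$, where $U=Y\Delta_y^{-1}Q^R$ has orthonormal columns. Moreover, $\lambda_K(M)\ge\gamma d$ with $\gamma=c_1/(c_0^2K_yK_z)$.
\end{lemma}

Thus the rows of $U$ are constant on each row cluster, and \eqref{sepR} says that rows from different clusters are at least $\zeta_n$ apart. For the column clusters, define $Q^C$ in the same way from $\Delta_z(\sum_lB_l^T\Delta_y^2B_l)\Delta_z$. The corresponding condition is
\begin{equation}\label{sepC}
\min_{k\ne k'}\left\|\frac{Q^C_{k*}}{\sqrt{n_k^z}}-\frac{Q^C_{k'*}}{\sqrt{n_{k'}^z}}\right\|_2\ge\xi_n>0 .
\end{equation}

\section{The DSoG algorithm and its consistency}\label{sec:main}
We first describe the algorithm and compute its bias, and then state the misclassification rates.

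\subsection{Debiased spectral co-clustering}
Let $D_l^{out}$ and $D_l^{in}$ be the diagonal matrices of out-degrees and in-degrees in layer $l$. Algorithm \ref{alg} works with
\[
S^R=\sum_{l=1}^L(A_lA_l^T-D_l^{out}),\qquad S^C=\sum_{l=1}^L(A_l^TA_l-D_l^{in}).
\]

\begin{algorithm}[h]
\caption{\textsf{DSoG} \citep{Su}}\label{alg}
\begin{algorithmic}[1]
\STATE Let the columns of $\widehat U$ be $K$ leading orthonormal eigenvectors of $S^R$.
\STATE ($k$-means) Let $(\widehat Y,\widehat X)$ minimize $\|\widehat Y\widehat X-\widehat U\|_F$ over all $n\times K_y$ membership matrices $\widehat Y$ and all $\widehat X\in\mathbb R^{K_y\times K}$.
\STATE Obtain $\widehat Z$ in the same way from $S^C$, $K'$ and $K_z$. Return $\widehat Y$ and $\widehat Z$.
\end{algorithmic}
\end{algorithm}

The $n\times Ln$ matrix $A=[A_1,\ldots,A_L]$ has independent binary entries with means at most $\rho$. Since a binary entry equals its square,
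\begin{equation}\label{hollow}
S^R=AA^T-\diag(AA^T).
\end{equation}
The mean of $S^R$ differs from $M$ only through the deleted diagonal and the absent self-loops. Indeed, the diagonal entries of $M-\E S^R$ lie in $[0,Ln\rho^2]$, and for $i\ne i'$,
\[
(M-\E S^R)_{ii'}=\sum_{l=1}^L\sum_{j\in\{i,i'\}}\mathcal P_{l,ij}\mathcal P_{l,i'j}\in[0,2L\rho^2].
\]
The spectral norm of a symmetric matrix is at most its largest absolute row sum, so
\begin{equation}\label{bias}
\|M-\E S^R\|_2\le3Ln\rho^2=3d/n .
\end{equation}
This leaves $S^R-\E S^R$ as the only error term to be studied.

\subsection{Consistency}
The misclassification rate is $\mathcal L(Y,\widehat Y)=\min_\Psi n^{-1}\|\widehat Y\Psi-Y\|_0$, where $\Psi$ ranges over permutation matrices.

\begin{theorem}\label{row}
Let Assumptions \ref{a1} and \ref{a2} and condition \eqref{sepR} hold. There is a constant $C$, depending only on $c_0,c_1,K_y,K_z$, such that for every $\rho\in(0,1]$, with probability at least $1-(L+n)^{-1}$,
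\begin{equation}\label{rate}
\mathcal L(Y,\widehat Y)\le\frac{C}{n\zeta_n^2}\left(\frac1{n^2}+\frac{(1+n\rho)\log(L+n)}{Ln^2\rho^2}\right).
\end{equation}
In particular, if $n\rho\le c_3$ for a constant $c_3$, then with the same probability,
\begin{equation}\label{sparse}
\mathcal L(Y,\widehat Y)\le\frac{C(1+c_3)}{n\zeta_n^2}\left(\frac1{n^2}+\frac{\log(L+n)}{Ln^2\rho^2}\right).
\end{equation}
\end{theorem}

The bound \eqref{sparse} is Theorem 1 of \citet{Su}, without their hypothesis $L^{1/2}n\rho\ge c_2\log(L+n)$. When $n\rho$ is bounded below, the last term in \eqref{rate} has order $\log(L+n)/(Ln\rho)$. This is the rate in their Proposition 1, where $n\rho$ is assumed to be at least of order $\log(L+n)$.

\begin{remark}
If $K=K_y$, then $Q^R$ is orthogonal and \eqref{sepR} holds with $\zeta_n^2=2K_y/(c_0n)$. The factor $1/(n\zeta_n^2)$ is then a constant.
\end{remark}

\begin{remark}
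The leading eigenvectors may be chosen by the value or by the absolute value of the eigenvalues. A $(1+\varepsilon)$-approximate solution of $k$-means may also be used. This multiplies the right side of \eqref{FU} below by at most $\sqrt{1+\varepsilon}$, and hence $C$ by at most $1+\varepsilon$.
\end{remark}

The transposed layers follow the multi-layer ScBM with parameters $Z$, $Y$ and $\rho B_l^T$. Applying Theorem \ref{row} to them gives the result for the column clusters.

\begin{theorem}\label{column}
Under Assumptions \ref{a1} and \ref{a2} and condition \eqref{sepC}, the conclusions of Theorem \ref{row} hold for $\mathcal L(Z,\widehat Z)$, with $\xi_n$ in place of $\zeta_n$.
\end{theorem}

\subsection{Discussion}
The difficulty in Theorem \ref{row} is to show that, for bounded $n\rho$, the noise has norm of order $\sqrt{d\log(L+n)}$, against a signal of order $d$. \citet{Su} split the error into four terms. Their proof uses the decoupling inequality of \citet{dlP} twice, a matrix Bernstein-type bound of \citet{LeiLin} three times, and scalar Bernstein inequalities for four auxiliary quantities. The shortest earlier route that we know is to use \eqref{hollow} and adapt the argument of \citet{NST}. Their bound for the centered hollow Gram matrix already has the required order, so we claim no new concentration rate. That route avoids decoupling, but it has three parts: the matrix Bernstein inequality under moment conditions \citep{Tropp}, a combinatorial estimate of the matrix moments of a hollowed rank-one matrix, and a separate bound for the linear noise terms.

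Theorem \ref{moment} replaces all three parts by one count. The count is short for two reasons. First, because the products $A_{ij}A_{i'j}$ are centered as a whole, cancellation is needed only once, to show that at most half of the steps of a walk open a new column. Second, after this point the steps can be summed one at a time. We need not classify walks by their shapes, as is done for Gram matrices in \citet{CHZ}, or even remember that they are closed. No degree bound, truncation or conditioning on a good event is needed.

The independence of the columns was already exploited by \citet{FP} and \citet{NST}. The summation over patterns of new and old steps is modeled on Lemma 2.6 of \citet{HKM}, which concerns deterministic Kikuchi matrices. What is added here is the choice of step weights that makes this summation work for the dependent entries of $S^R-\E S^R$. The deterministic Lemma \ref{rounding} is standard in substance. It combines a low-rank form of the Davis--Kahan theorem \citep[cf.][]{YWS} with the argument of \citet[Lemma 5.3]{LR}, and we prove it in full.

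\section{Conclusion}\label{sec:conc}
We derived the misclassification rate of \textsf{DSoG} from one elementary moment bound, for all edge densities and without a full-rank assumption. The moment bound does not use the block structure, so it applies equally to degree-corrected and mixed-membership models with edge probabilities at most $\rho$. It does not remove the logarithmic factor. It would be interesting to know whether the logarithm-free guarantee of \citet{VL} for trimmed matrices has a comparably short proof.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Appendix}
Appendix \ref{appA} proves the moment bound and a deterministic clustering lemma. Appendix \ref{appB} deduces the results of the main text. Appendix \ref{appC}, which is not needed for them, treats undirected layers. Appendix \ref{appD} states Weyl's inequalities.

\subsection{Technical theorem and lemma}\label{appA}

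\begin{theorem}\label{moment}
Let $A\in\{0,1\}^{n\times m}$ have independent entries with means at most $\rho$. Put $S=AA^T-\diag(AA^T)$ and $W=S-\E S$. For an integer $q\ge1$, let $d=mn\rho^2$ and $b=q(2+n\rho)$. Then
\[
\E\tr W^{2q}\le n\{16\,b\max(d,b)\}^q .
\]
Consequently, $\|W\|_2^2\le16e^2\,b\max(d,b)$ with probability at least $1-ne^{-2q}$.
\end{theorem}

The idea is that a step into a new column contributes at most $2d$, any other step contributes at most $2b$, and at most half of the steps are of the first kind.

\begin{proof}
\textbf{First step: Expanding the trace.} A \emph{walk} is a sequence $(i_0,j_1,i_1,\ldots,j_{2q},i_{2q})$ of rows $i_t\in[n]$ and columns $j_t\in[m]$ with $i_t\ne i_{t-1}$ for all $t$. Its $t$th step \emph{reads} the two distinct positions $(i_{t-1},j_t)$ and $(i_t,j_t)$ of $A$. Put $x_t=A_{i_{t-1}j_t}A_{i_tj_t}$, so that $\E x_t\le\rho^2$. Then
\[
\E\tr W^{2q}=\sum_{\text{walks with }i_{2q}=i_0}\E\prod_{t=1}^{2q}(x_t-\E x_t).
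\]
If some column is used by exactly one step, the factor of that step is centered and independent of the other factors, so the term vanishes. Every other walk uses at most $q$ distinct columns. Hence
\begin{equation}\label{walks}
\E\tr W^{2q}\le\sum_{\text{walks using at most $q$ columns}}\E\prod_{t=1}^{2q}|x_t-\E x_t| .
\end{equation}

\noindent\textbf{Second step: Weighting the steps.} Give each step of a walk in \eqref{walks} a type and a weight $w_t$ as follows. The table also bounds the number of choices of $(j_t,i_t)$ once $i_0$ and the earlier steps are fixed. These bounds hold because the earlier steps use at most $q$ columns and read at most $4q$ positions.
\begin{center}
\begin{tabular}{clcc}
\toprule
Type & Relation to the earlier steps & Weight $w_t$ & Choices\\
\midrule
1 & column $j_t$ not yet used & $2\rho^2$ & $\le mn$\\
2 & column $j_t$ used, position $(i_t,j_t)$ not yet read & $2\rho$ & $\le qn$\\
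3 & position $(i_t,j_t)$ already read & $1$ & $\le4q$\\
\bottomrule
\end{tabular}
\end{center}
Fix a walk and condition on the entries read before step $t$. We claim that the conditional mean of $|x_t-\E x_t|$ is at most $w_t$. For type 1, $x_t$ is independent of these entries and $|x_t-\E x_t|\le x_t+\rho^2$. For type 2, $A_{i_tj_t}$ is independent of them and $|x_t-\E x_t|\le A_{i_tj_t}+\rho$. For type 3, we use $|x_t-\E x_t|\le1$. The conditioning determines $x_1,\ldots,x_{t-1}$, so applying the claim for $t=2q,\ldots,1$ gives
\[
\E\prod_{t=1}^{2q}|x_t-\E x_t|\le\prod_{t=1}^{2q}w_t .
\]

\noindent\textbf{Third step: Summing the weights.} Whatever the earlier steps are, the choices of type 1 have total weight at most $2mn\rho^2=2d$. The other choices have total weight at most $2qn\rho+4q=2b$. Fix $i_0$ and the set $T\subseteq[2q]$ of times at which the step has type 1. Since $|T|$ is the number of columns used, $|T|\le q$. Summing over $(j_t,i_t)$ for $t=2q,\ldots,1$ shows that the sum of $\prod_tw_t$ over these walks is at most
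\[
(2d)^{|T|}(2b)^{2q-|T|}\le\{4\,b\max(d,b)\}^q .
\]
There are $n$ choices of $i_0$ and at most $4^q$ choices of $T$, which proves the moment bound. The tail bound follows from $\|W\|_2^{2q}\le\tr W^{2q}$ and Markov's inequality.
\end{proof}

\begin{lemma}\label{rounding}
Under the hypotheses of Theorem \ref{row}, every realization of the network satisfies
\[
\mathcal L(Y,\widehat Y)\le\frac{128c_0K_yK}{n\zeta_n^2}\min\left\{1,\frac{\|S^R-M\|_2^2}{\lambda_K(M)^2}\right\}.
\]
\end{lemma}

\begin{proof}
Write $M=U\Lambda U^T$ as in Lemma \ref{population}, and put $\delta=\|S^R-M\|_2$ and $R=I-\widehat U\widehat U^T$. By Pythagoras' theorem,
\[
\eta^2:=K-\|\widehat U^TU\|_F^2=\|RU\|_F^2=\|\widehat U-UU^T\widehat U\|_F^2 .
\]
Since $\lambda_i(M)=0$ for $i>K$, Weyl's inequality gives $|\lambda_i(S^R)|\le\delta$ for $i>K$. So $\|RS^R\|_2\le\delta$ under either meaning of ``leading'', and therefore $\|RM\|_2\le2\delta$. As $RU=RMU\Lambda^{-1}$ has $K$ columns and $\eta^2\le K$,
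\begin{equation}\label{eta}
\eta^2\le4K\min\{1,\delta^2/\lambda_K(M)^2\}.
\end{equation}

The rows of $UU^T\widehat U$ are constant on the true clusters, so this matrix is a candidate in the $k$-means problem. Hence $\|\widehat Y\widehat X-\widehat U\|_F\le\eta$. The matrix $F=\widehat Y\widehat X\widehat U^TU$ has rows that are constant on the estimated clusters, and
\begin{equation}\label{FU}
\|F-U\|_F\le\|(\widehat Y\widehat X-\widehat U)\widehat U^TU\|_F+\|RU\|_F\le2\eta .
\end{equation}
Call node $i$ \emph{good} if $\|F_{i*}-U_{i*}\|_2<\zeta_n/2$. By \eqref{FU}, the number $N$ of other nodes is at most $16\eta^2/\zeta_n^2$. By \eqref{sepR}, good nodes from different true clusters have different rows in $F$, and so have different estimated labels.

Suppose that every true cluster contains a good node. The labels of the good nodes of the $K_y$ clusters then form $K_y$ disjoint non-empty subsets of $[K_y]$. These subsets are singletons, so after a permutation all good nodes are labeled correctly. If instead some cluster contains no good node, then $n\le c_0K_yN$ by Assumption \ref{a1}. In both cases at most $c_0K_yN$ nodes are misclassified. Each contributes $2$ to $\|\widehat Y\Psi-Y\|_0$, so $\mathcal L(Y,\widehat Y)\le32c_0K_y\eta^2/(n\zeta_n^2)$. Now apply \eqref{eta}.
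\end{proof}

\subsection{Main proofs}\label{appB}

\subsubsection*{Proof of Theorem \ref{row}}
By \eqref{hollow}, Theorem \ref{moment} applies to $S^R$ with $m=Ln$ and $d=Ln^2\rho^2$. Take $q=\lceil\log(L+n)\rceil$. Then $ne^{-2q}\le(L+n)^{-1}$ and
\[
\tau:=\frac bd\le\frac{4(1+n\rho)\log(L+n)}{Ln^2\rho^2}.
\]
If $\tau>1$, then \eqref{rate} follows from Lemma \ref{rounding} by bounding the minimum by $1$. If $\tau\le1$, then \eqref{bias}, Theorem \ref{moment} and Lemma \ref{population} show that, with probability at least $1-(L+n)^{-1}$,
\[
\frac{\|S^R-M\|_2}{\lambda_K(M)}\le\frac{3d/n+4e\sqrt{bd}}{\gamma d}=\frac1\gamma\left(\frac3n+4e\sqrt\tau\right).
\]
Squaring and applying Lemma \ref{rounding} gives \eqref{rate}, of which \eqref{sparse} is a special case. \hfill$\square$

\subsubsection*{Proof of Lemma \ref{population}}
Let $G=\sum_lB_lB_l^T$. Both $G$ and $\sum_lB_l\Delta_z^2B_l^T$ have kernel $\bigcap_l\ker B_l^T$, so $H$ has rank $K$. The matrix $Y\Delta_y^{-1}$ has orthonormal columns, and $M=\rho^2(Y\Delta_y^{-1})H(Y\Delta_y^{-1})^T$. This gives the stated decomposition and $\lambda_K(M)=\rho^2\lambda_K(H)$. By Assumption \ref{a1},
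\[
H\succeq\frac{n}{c_0K_z}\Delta_yG\Delta_y,\qquad G^{1/2}\Delta_y^2G^{1/2}\succeq\frac{n}{c_0K_y}G .
\]
The matrices $\Delta_yG\Delta_y$ and $G^{1/2}\Delta_y^2G^{1/2}$ are the two Gram matrices of $\Delta_yG^{1/2}$, so they have the same eigenvalues. Lemma \ref{weyl} and Assumption \ref{a2} now give $\lambda_K(H)\ge n^2\lambda_K(G)/(c_0^2K_yK_z)\ge\gamma Ln^2$. \hfill$\square$

\subsection{Additional theoretical results}\label{appC}
For undirected layers the columns of $[A_1,\ldots,A_L]$ are dependent, but the count still works if layers take the place of columns. For bounded $n\rho$, the following result contains the consistency theorem of \citet{LeiLin}.

\begin{proposition}
Suppose that $Y=Z$, that each $B_l$ is symmetric, and that the entries $A_{l,ij}=A_{l,ji}$ are drawn independently for $i<j$ and $l\in[L]$. Under the hypotheses of Theorem \ref{row}, the bound \eqref{rate} holds with the same probability, with $(1+n\rho)^2$ in place of $1+n\rho$.
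\end{proposition}

\begin{proof}
We repeat the proof of Theorem \ref{moment} for $S^R-\E S^R$. A step is now a triple $(l_t,j_t,i_t)$ with $i_{t-1},j_t,i_t$ distinct. It reads the pairs $\{i_{t-1},j_t\}$ and $\{j_t,i_t\}$ in layer $l_t$. The layers are independent, so only walks using at most $q$ layers contribute. A step into a new layer has at most $Ln^2$ choices, of weight $2\rho^2$, for a total of $2d$. A step in a used layer has
\begin{itemize}
\item at most $qn^2$ choices, of weight $2\rho^2$, in which neither pair has been read;
\item at most $4qn$ choices, of weight $2\rho$, in which only the first pair has been read;
\item at most $8q$ choices, of weight $1$, in which the second pair has been read.
\end{itemize}
These weights are justified as for types 1, 2 and 3, and their total is at most $2q(2+n\rho)^2$. So the conclusion of Theorem \ref{moment} holds with $b=q(2+n\rho)^2$. The bound \eqref{bias} and Lemmas \ref{population} and \ref{rounding} are unchanged, and we conclude as in the proof of Theorem \ref{row}.
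\end{proof}

\subsection{Auxiliary lemma}\label{appD}
\begin{lemma}[Weyl; see Section III.2 of \citealp{Bhatia}]\label{weyl}
Let $S$ and $S'$ be real symmetric $n\times n$ matrices and let $i\in[n]$. Then $|\lambda_i(S)-\lambda_i(S')|\le\|S-S'\|_2$. If $S\succeq S'$, then $\lambda_i(S)\ge\lambda_i(S')$.
\end{lemma}

\end{document}
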